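\documentclass[11pt, oneside]{amsart}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathcal H}
\newcommand{\M}{\mathcal M(S)^3}
\newcommand{\PP}{\mathcal P}
\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\bnu}{{\boldsymbol\nu}}
\newcommand{\bsig}{{\boldsymbol\sigma}}
\newcommand{\be}{{\mathbf e}}
\newcommand{\bn}{{\mathbf n}}
\newcommand{\bp}{{\mathbf p}}
\newcommand{\bq}{{\mathbf q}}
\newcommand{\bz}{{\mathbf z}}
\newcommand{\tv}[1]{\|#1\|_{TV}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title[Mesh size and consistency of TV-norm regularization]{The mesh size needed for consistent TV-norm regularization of inverse potential problems}
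\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract.} Total variation regularization of the inverse magnetization problem converges as the parameter $\lambda$ tends to $0$, and for fixed $\lambda$ its discretizations converge as the mesh size $a$ tends to $0$. We determine when the two limits can be taken together. On a sample whose sharpest edge has angle $\theta$, piecewise constant discretization on quasi-uniform meshes is consistent if and only if $a\log^{2-\theta/\pi}(1/\lambda)\to0$. The exponent is $1$ for a smooth solid, $3/2$ for a cylinder and $2$ for a plate. Beyond this threshold the minimizers can blow up, even for exact data. On rectangles and smooth convex solids, consistent subspaces of dimension $d$ exist if and only if $d/\log^2(1/\lambda)\to\infty$.}

\section{Notation and preliminaries}

Let $S\subset\R^3$ be compact, and let $\M$ be the space of $\R^3$-valued Borel measures on $S$ with the total variation norm. For a continuous vector field $\bp$, we write $\langle\bp,\bmu\rangle=\int\bp\cdot d\bmu$ and $\|\bp\|_X=\sup_X|\bp|$. The dot product is extended bilinearly to $\CC^3$. A \emph{harmonic gradient} is the gradient of a real harmonic function on all of $\R^3$. The letters $C,c$ denote positive constants that may change from line to line.

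The forward operator $A$ is described in the box. Apart from its sequential weak-star to norm continuity, only (A1) and (A2) will be used.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
Suppose that $S\subset\{x_3<0\}$. Let $Q$ be a compact subset of the plane $\{x_3=0\}$ containing a disc, let $\HH=L^2(Q)$, and fix a unit vector $v$. Put
\[
\Phi_\bmu(x)=\frac1{4\pi}\int\frac{(x-y)\cdot d\bmu(y)}{|x-y|^3},\qquad A\bmu=(v\cdot\nabla\Phi_\bmu)|_Q .
\]
\begin{enumerate}[label=(A\arabic*)]
\item There are $r_0>0$ and $C_0\ge1$ such that each $A^*g$ extends holomorphically to $U=\{z\in\CC^3:\dist(z,S)<r_0\}$, with $\|A^*g\|_U\le C_0\|g\|_\HH$. Its components are real and harmonic on $U\cap\R^3$.
\item There are a ball $B\supset S$ and $\alpha\in(0,1)$ such that, for all harmonic gradients $\bp$ and all $\bmu\in\M$,
\[
|\langle\bp,\bmu\rangle|\le C\|\bp\|_B\,\|A\bmu\|_\HH^\alpha\,\tv{\bmu}^{1-\alpha}.
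\]
\end{enumerate}
Property (A1) is read off the kernel, with $r_0=\dist(S,Q)/3$. Property (A2) is proved in the appendix.
}}
\medskip

Given $f\in\HH$ and $\lambda>0$, the source is estimated by minimizing
\[
\mathcal F_{\lambda,f}(\bmu)=\|f-A\bmu\|_\HH^2+\lambda\tv\bmu .
\]
Over all of $\M$, this method is consistent when $\lambda\to0$ and the noise is $o(\sqrt\lambda)$; see \cite{BVHNS,BP}. Baratchart, Hardin and Villalobos Guill\'en \cite{BHV} minimize instead over a GSM space of mesh size $a$ (the definitions are recalled below). For fixed $\lambda$, they prove convergence along subsequences as $a\to0$. On slender sets the whole sequence converges, by their uniqueness theorem \cite{BHV2}.

The question studied here is how fast $a$ must decrease when $\lambda$ decreases too. The estimates in \cite[Section 4]{BHV} bound the error in $\mathcal F_{\lambda,f}$ by an approximation modulus $\kappa$, and making that bound $o(\lambda)$ ties $a$ to a power of $\lambda$. P\"oschl, Resmerita and Scherzer \cite[Theorem 2.4]{PRS} give an abstract sufficient condition for the joint limit. Applied to the projections of \cite{BHV}, it yields the rule $a^2=o(\lambda)$.

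Theorem \ref{thm|main} shows that the true condition is logarithmic, that its exponent depends on the shape of $S$, and that it is necessary as well as sufficient. Theorem \ref{thm|dim} finds the least number of unknowns when arbitrary subspaces are allowed.

Several ideas come from polynomial approximation. Obtaining norming meshes from Markov or Bernstein inequalities is classical \cite{CL}, and was used in \cite{BTR} to compare gridded and continuous sparse recovery from finitely many Fourier coefficients. The blow-up that we find is related to the Runge phenomenon \cite{CR,PTK}. The exponent $2-\theta/\pi$ is the one in Szeg\H{o}'s inequality for complex polynomials at a corner \cite{Sz}, of which we prove a version for harmonic functions in space. The use of peaking test functions in Section \ref{sec|dim} follows Korovkin \cite{Ko}.

\section{Consistency and the angle of a sample}

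We take the following notions from \cite{BHV}. A sequence of measures converges in the \emph{$R$-topology} if it converges weak-star and the norms converge to the norm of the limit. A \emph{GSM space} consists of the measures $\sum_k\mathbf m_k\nu_k$ with $\mathbf m_k\in\R^3$, where the \emph{generating measures} $\nu_k$ are probability measures carried by the cells $E_k$ of a Borel partition of $S$. Our partitions are finite, and the \emph{mesh size} is $\max_k\diam E_k$.

A \emph{scheme} is a sequence $(V_n,\lambda_n)$, where $V_n$ is any finite dimensional subspace of $\M$ and $0<\lambda_n\le1/e$ tends to $0$. We always put
\[
m_n=\log(1/\lambda_n).
\]
Call $\bmu$ \emph{minimal} if no measure with image $A\bmu$ has smaller norm. By (A2) with constant $\bp$, the field $A\bmu$ determines $\bmu(S)$. Hence every dipole $\be\delta_x$ is minimal.

The scheme is \emph{consistent} if the following holds. Whenever $\bsig_n$ converges in the $R$-topology to a minimal $\bmu$, the data satisfy $\|f_n-A\bsig_n\|_\HH^2=o(\lambda_n)$, and $\bmu_n$ minimizes $\mathcal F_{\lambda_n,f_n}$ over $V_n$, we have
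\[
A\bmu_n\to A\bmu\qquad\text{and}\qquad\tv{\bmu_n}\to\tv\bmu .
\]
By weak-star compactness, this conclusion says that every subsequence of $\bmu_n$ has a further subsequence that $R$-converges to a minimal measure with image $A\bmu$. If $\bmu$ is the only such measure, it says that $\bmu_n\to\bmu$ in the $R$-topology.

We turn to the shape of $S$. For $0\le\theta\le\pi$, set
\[
W_\theta=\{re^{it}:r\ge0,\ |t|\le\theta/2\},\qquad\gamma=2-\theta/\pi .
\]
For $\theta,\ell>0$, let $\psi(s)=\ell s/(1+s)$ and let $D$ be the closure of $\psi(W_\theta)$. This is the convex region bounded by two circular arcs that meet at $0$ and $\ell$ with angle $\theta$. For a unit vector $\omega$, the convex body
\[
\Sigma=\{x+t\omega+y:\ t\in\R,\ y\perp\omega,\ t+i|y|\in D\}
\]
is called a \emph{spindle} with tip $x$, angle $\theta$ and length $\ell$. It is a ball when $\theta=\pi$. We say that $S$ \emph{has angle $\theta$} if it satisfies the following inner and outer conditions.

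\begin{itemize}
\item[(I$_\theta$)] If $\theta>0$: there is $\ell>0$ such that each point of $S$ is the tip of a spindle in $S$ of angle $\theta$ and length $\ell$. If $\theta=0$: the set $S$ is planar, and each of its points is a vertex of a rhombus in $S$ congruent to a fixed one.
\item[(O$_\theta$)] There are $x_0\in S$ and orthonormal vectors $\be_1,\be_2$ such that
\[
\zeta(x):=(x-x_0)\cdot(\be_1+i\be_2)\in W_\theta\qquad\text{for all }x\in S.
\]
\end{itemize}
Thus (O$_\theta$) says that $S$ lies in a wedge of opening $\theta$ and touches its edge $\{\zeta=0\}$.

\begin{rmk}\label{rmk|ex}
The closure of a bounded $C^{1,1}$ domain in $\R^3$ has angle $\pi$. A \emph{plate}, meaning the closure of a bounded planar Lipschitz domain, has angle $0$.

A solid right circular cylinder has angle $\pi/2$. To check (I$_{\pi/2}$) at $x$, let $\bn_1,\bn_2$ be orthogonal unit vectors pointing from $x$ to the axis and to the middle plane. For a fixed small $r$, the intersection of the two balls with radius $r$ and centers $x+r\bn_j$ lies in the cylinder. It contains the spindle of angle $\pi/2$ joining $x$ to $x+r(\bn_1+\bn_2)$.
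\end{rmk}

\section{Some inequalities in the range of $A^*$}

For $m\ge1$ and a compact set $S'\subset S$, define
\[
\PP_m(S')=\{A^*g:\ \|A^*g\|_{S'}\le1,\ \|g\|_\HH\le e^m\},\qquad\PP_m=\PP_m(S).
\]
These fields behave like polynomials of degree $m$, because of the following standard lemma.

\begin{lemma}\label{lemma|half}
Let $G$ be continuous on a closed half-disc with center $0$ and radius $\Lambda$, and holomorphic inside. Suppose that $|G|\le K$ on the diameter and $|G|\le Ke^m$ everywhere, where $m\ge1$. Then $|G(w)|\le Ke^{2m|w|/\Lambda}$. If $G$ is holomorphic on the whole disc with the same bounds, then $|G'(0)|\le e^2Km/\Lambda$.
\end{lemma}
\begin{proof}
The harmonic measure of the arc at $w$ is at most $\frac4\pi\arctan(|w|/\Lambda)\le2|w|/\Lambda$, so the two constants theorem gives the first claim. The second follows from Cauchy's estimate on $|w|=\Lambda/m$.
\end{proof}

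\begin{theorem}\label{thm|szego}
Let $S'\subset S$ be compact and satisfy {\rm(I$_\theta$)}. There are $C_1,d_0>0$, depending only on $r_0$, $C_0$ and the spindle or rhombus in {\rm(I$_\theta$)}, such that every $\bp\in\PP_m(S')$ satisfies
\begin{align}
|\bp(x')|&\le C_1\exp(C_1md^{1/\gamma})&&\text{if }\dist(x',S')\le d\le d_0,\label{eq|growth}\\
|\bp(x)-\bp(y)|&\le C_1m^\gamma|x-y|&&\text{if }x,y\in S'.\label{eq|markov}
\end{align}
Here $x'\in\R^3$ if $\theta>0$, while $x'$ lies in the complexification of the plane of $S'$ if $\theta=0$.
\end{theorem}
\begin{proof}
Let $u=\be\cdot\bp$ for a real unit vector $\be$. Take $d>0$ and $x\in S'$ with $|x-x'|\le d$. By shrinking, we may assume that the length $\ell$ of the spindle, or the side $\ell$ of the rhombus, is less than $r_0/4$.

Suppose first that $\theta>0$, and let $\Sigma\subset S'$ be the spindle with tip $x$ and axis $\omega$. Put
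\[
\varepsilon=\frac{16d}{\ell\sin(\theta/2)},\qquad\Lambda=(4\varepsilon)^{-1/\gamma},
\]
and choose $d_0$ so that $\varepsilon\le1/8$. Then $\Lambda>1$ and $d<\ell$. On the half-disc $\{|w|\le\Lambda,\ \re w\ge0\}$, define
\[
s(w)=\varepsilon(1-w^\gamma),\qquad z(w)=\psi(s(w)),\qquad G(w)=u(x'+z(w)\omega).
\]
We have $|s|\le3/8$, so $|z|\le2\ell|s|\le\ell$ and $|\psi'(s)|\ge\ell/2$. By (A1), $G$ is well defined and $|G|\le C_0e^m$. Also $G(1)=u(x')$.

We next bound $G(it)$ for real $t$. Write $z(it)=\xi+i\eta$. The point $-(it)^\gamma$ lies in the convex cone $W_\theta$, so $W_\theta$ contains the disc of radius $\varepsilon\sin(\theta/2)$ about $s(it)$. By Koebe's one-quarter theorem, $D$ contains the disc of radius $2d$ about $\xi+i\eta$. Hence $\Sigma$ contains the $2d$-neighborhood of the circle $\{x+\xi\omega+y:y\perp\omega,\ |y|=|\eta|\}$. Being convex, it contains the $d$-neighborhood of the flat disc
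\[
Y=\{x'+\xi\omega+y:\ y\perp\omega,\ |y|\le|\eta|\}.
\]
As $u$ is harmonic and $|u|\le1$ on $\Sigma$, we get $|\nabla u|\le3/d$ on $Y$.

The holomorphic extension of $u$ satisfies Laplace's equation. Therefore
\[
(y,\sigma)\longmapsto u(x'+(\xi+i\sigma)\omega+y),\qquad y\perp\omega,\quad|y|+|\sigma|\le|\eta|,
\]
solves the wave equation in two space variables with time $\sigma$. For $\eta\neq0$, Poisson's formula \cite[Section 2.4.1]{Ev} gives
\[
G(it)=\frac1{2\pi|\eta|}\int_{y\perp\omega,\ |y|<|\eta|}\frac{u+(y+i\eta\omega)\cdot\nabla u}{\sqrt{\eta^2-|y|^2}}\,dy,
\]
where $u$ and $\nabla u$ are evaluated at $x'+\xi\omega+y\in Y$. The kernel has total mass one, so
\[
|G(it)|\le1+3|\eta|/d\le1+6\ell\varepsilon(1+|t|^\gamma)/d\le C|1+it|^2 .
\]
This also holds when $\eta=0$. Applying Lemma \ref{lemma|half} to $G(w)/(1+w)^2$ at $w=1$, we obtain $|u(x')|\le Ce^{2m/\Lambda}$. This is \eqref{eq|growth}.

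Suppose now that $\theta=0$, and let $\ell\omega_1,\ell\omega_2$ be the sides of the rhombus issuing from $x$. We can write $x'=x+\ell\sum_j(\xi_j+i\eta_j)^2\omega_j$ with $|\xi_j+i\eta_j|\le\varepsilon:=C\sqrt d$. Choose $d_0$ so that $\varepsilon<1/2$, and put
\[
G(w)=u\Bigl(x+\ell\sum_{j=1}^2(\xi_j+w\eta_j)^2\omega_j\Bigr),\qquad|w|\le\frac1{2\varepsilon}.
\]
Since $|\xi_j+w\eta_j|\le1$, we have $|G|\le C_0e^m$, and $|G|\le1$ for real $w$. Lemma \ref{lemma|half} at $w=i$ gives \eqref{eq|growth}.

Finally, take $d=d_0m^{-\gamma}$. By \eqref{eq|growth}, $|\bp|\le C$ within distance $d$ of $S'$. Interior estimates, or Cauchy's estimates if $\theta=0$, bound the derivative of $\bp$ by $C/d$ within distance $d/2$ of $S'$. This proves \eqref{eq|markov} when $|x-y|\le d/2$. Otherwise $|\bp(x)-\bp(y)|\le2\le4|x-y|/d$.
\end{proof}

Our lower bounds use fields that depend on one complex variable. If $\bz=\be_1+i\be_2$ with $\be_1,\be_2$ orthonormal, and $H$ is entire, then
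\begin{equation}\label{eq|null}
\re[\bz H(\bz\cdot x)]\ \text{ is a harmonic gradient of modulus }|H(\bz\cdot x)|.
\end{equation}
Its potential is the real part of a primitive of $H$, evaluated at $\bz\cdot x$.

\begin{lemma}\label{lemma|F}
There is an entire function $F$ such that $|F(z)|\le C\exp(C|z|^{1/\gamma})$, $F(0)=1$, $|F|<1$ on $W_\theta\setminus\{0\}$, and $F(z)\to0$ as $z\to\infty$ in $W_\theta$.
\end{lemma}
\begin{proof}
For $\theta=\pi$, take $F(z)=\int_0^1e^{-tz}dt$.

For $\theta<\pi$, the Mittag-Leffler function $E_\gamma(z)=\sum_{j\geq0} z^j/\Gamma(\gamma j+1)$ is $O(\exp|z|^{1/\gamma})$ and is bounded on $-W_\theta=\{|\arg z|\ge\gamma\pi/2\}$. For $\gamma=2$ this is clear from $E_2(-z)=\cos\sqrt z$. For $1<\gamma<2$, fix $\beta\in(\gamma\pi/2,\pi)$. Then $E_\gamma(z)=\gamma^{-1}\exp(z^{1/\gamma})+O(1/|z|)$ when $|\arg z|\le\beta$, and $E_\gamma(z)=O(1/|z|)$ otherwise \cite[Section 1.2]{Po}.

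Thus $F_0(z)=(1-E_\gamma(-z))/z$ is a nonzero entire function that tends to $0$ at infinity in $W_\theta$. Among the points where $|F_0|$ attains its maximum over $W_\theta$, let $z_0$ have the largest real part. Since $z_0+W_\theta\subset W_\theta$ and $\re z>0$ on $W_\theta\setminus\{0\}$, we may take $F(z)=F_0(z_0+z)/F_0(z_0)$.
\end{proof}

\section{Approximation in GSM spaces}

The modulus $\kappa(V)$ of \cite{BHV} gives equal weight to the error in the field and the error in the norm. We separate them, because a small excess in the norm allows an exponentially small error in the field. For a finite dimensional $V\subset\M$ and $M\ge1$, let
\[
\kappa_M(V)=\sup_{\tv\bmu\le1}\ \min_{\bnu\in V,\ \tv\bnu\le M}\|A(\bmu-\bnu)\|_\HH .
\]
By this definition, for all $\bsig\in\M$ and $f\in\HH$,
\begin{equation}\label{eq|basic}
\min_V\mathcal F_{\lambda,f}\le\bigl(\|f-A\bsig\|_\HH+\kappa_M(V)\tv\bsig\bigr)^2+\lambda M\tv\bsig .
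\end{equation}
The next lemma is the usual comparison argument, as in \cite[Theorem 2.4]{PRS}.

\begin{lemma}\label{lemma|suff}
If $M_n\to1$ and $\kappa_{M_n}(V_n)\le\lambda_n$ for large $n$, then $(V_n,\lambda_n)$ is consistent.
\end{lemma}
\begin{proof}
In the notation of the definition, \eqref{eq|basic} gives $\mathcal F_{\lambda_n,f_n}(\bmu_n)\le\lambda_n(\tv\bmu+o(1))$. Hence $A\bmu_n\to A\bmu$ and $\limsup\tv{\bmu_n}\le\tv\bmu$. Every weak-star cluster point of $\bmu_n$ has image $A\bmu$, and so has norm at least $\tv\bmu$. Lower semicontinuity of the norm finishes the proof.
\end{proof}

Put $\|\bp\|_{V^*}=\sup\{\langle\bp,\bnu\rangle:\bnu\in V,\ \tv\bnu\le1\}$. For a GSM space, this equals $\max_k|\int\bp\,d\nu_k|$.

\begin{lemma}\label{lemma|dual}
If $\|\bp\|_{V^*}\ge1/M$ for all $\bp\in\PP_m$ with $\|\bp\|_S=1$, then $\kappa_M(V)\le e^{-m}$.
\end{lemma}
\begin{proof}
Otherwise some $A\bmu$ with $\tv\bmu\le1$ lies at distance more than $e^{-m}$ from the compact convex set $\{A\bnu:\bnu\in V,\ \tv\bnu\le M\}$. Separation gives a unit vector $g\in\HH$ such that
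\[
\|A^*g\|_S\ge\langle A^*g,\bmu\rangle>M\|A^*g\|_{V^*}+e^{-m}.
\]
Then $A^*g/\|A^*g\|_S$ belongs to $\PP_m$ and contradicts the hypothesis.
\end{proof}

\begin{prop}\label{prop|kappa}
Let $S$ satisfy {\rm(I$_\theta$)}, and let $V$ be a GSM space of mesh size $a$.
\begin{enumerate}[label=(\alph*)]
\item If $m\ge1$ and $C_1am^\gamma<1$, then $\kappa_M(V)\le e^{-m}$ for $M=(1-C_1am^\gamma)^{-1}$.
\item Suppose that $S$ is convex and $\theta<\pi$. For every $K\ge1$ there are $M$ and $a_0>0$, independent of $V$, such that $\kappa_M(V)\le\exp(-Ka^{-1/\gamma})$ when $a\le a_0$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $\bp\in\PP_m$ with $\|\bp\|_S=1$. Applying \eqref{eq|markov} in a cell where $|\bp|$ attains its maximum gives $\|\bp\|_{V^*}\ge1-C_1am^\gamma$. Now (a) follows from Lemma \ref{lemma|dual}.

In the proof of (b), balls and derivatives are taken within the affine hull of $S$. Let $S$ contain the ball of radius $r$ about a point $o$, and put $S_t=o+(1-t)(S-o)$ for $0\le t\le1/2$. These sets satisfy (I$_\theta$) with a common spindle or rhombus, so Theorem \ref{thm|szego} holds for them with common constants $C_1,d_0$. By convexity, $S_t$ contains the $hr$-neighborhood of $S_{t+h}$.

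Put $m=Ka^{-1/\gamma}$ and let $\bq\in\PP_{2m}(S_t)$. If $S_t$ contains the ball of radius $s\le d_0$ about $y$, then
\begin{equation}\label{eq|interior}
|\nabla\bq(y)|\le C(1+ms^{1/\gamma})/s .
\end{equation}
For $\theta>0$, this follows from the interior estimate for harmonic functions. For $\theta=0$, let $\omega$ be a unit vector parallel to $S$. By \eqref{eq|growth}, the map $w\mapsto\bq(y+w\omega)$ is bounded by $C_1\exp(2C_1m\sqrt s)$ on $|w|\le s$. It is bounded by $1$ on $[-s,s]$, so Lemma \ref{lemma|half} gives \eqref{eq|interior}.

Let $L\ge1$ and $h=2La/r$. If $x\in S_{t+h}$, then \eqref{eq|interior} holds with $s=La$ at all points within distance $a$ of $x$. On the cell containing $x$, we therefore have $|\bq-\bq(x)|\le C(1+KL^{1/\gamma})/L$. Since $\gamma>1$, we can fix $L=L(K)$ so that this is at most $1/4$. Thus
\begin{equation}\label{eq|step}
\|\bq\|_{S_{t+h}}\le\|\bq\|_{V^*}+1/4,\qquad\bq\in\PP_{2m}(S_t).
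\end{equation}
Using $\gamma>1$ again, fix an integer $j=j(K)$ with
\[
2^j>C_1\exp\bigl(2C_1K(2jL\diam S/r)^{1/\gamma}\bigr).
\]
Choose $a_0$ so that $a\le a_0$ implies $m\ge j$, $jh\le1/2$ and $\max(La,jh\diam S)\le d_0$.

Suppose that $\bp\in\PP_m$ and $\|\bp\|_{V^*}\le2^{-j-1}$. We claim that $2^i\bp\in\PP_{2m}(S_{ih})$ for $0\le i\le j$. The required bound on $\|g\|_\HH$ holds because $2^j\le e^m$. If the claim holds for some $i<j$, then \eqref{eq|step} gives $\|2^i\bp\|_{S_{(i+1)h}}\le1/2$, which proves it for $i+1$.

Every point of $S$ is within $jh\diam S$ of $S_{jh}$. So \eqref{eq|growth} and the choice of $j$ give $\|2^j\bp\|_S<2^j$, that is, $\|\bp\|_S<1$. Hence Lemma \ref{lemma|dual} applies with $M=2^{j+1}$.
\end{proof}

\section{Convergence and blow-up of the minimizers}

In this section, $S$ has angle $\theta$ and the $V_n$ are GSM spaces with generating measures $\nu_k^n$ and mesh sizes $a_n\to0$. With $x_0,\be_1,\zeta$ as in (O$_\theta$), put $\bmu_0=\be_1\delta_{x_0}$. For the lower bounds, we assume that the generating measures do not concentrate on the edge of the wedge:
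\begin{equation}\label{eq|ND}
\eta(t):=\sup_{n,k}\nu_k^n\bigl(\{|\zeta|<ta_n\}\bigr)\longrightarrow0\qquad\text{as }t\to0 .
\end{equation}
This holds for piecewise constant magnetizations on cells of volume at least $ca_n^3$, or of area at least $ca_n^2$ in a plate. It also holds for dipoles at distance at least $ca_n$ from that edge, such as dipoles at the centers of the pixels of a rectangle.

\begin{lemma}\label{lemma|lower}
Assume \eqref{eq|ND}. There is a function $N:(0,\infty)\to(1,\infty)$, tending to infinity at infinity, with the following property. If $\bnu_n\in V_n$ and
\[
\|A(\bmu_0-\bnu_n)\|_\HH=O\bigl(\exp(-Ka_n^{-1/\gamma})\bigr),
\]
then $\liminf\tv{\bnu_n}\ge N(K)$.
\end{lemma}
\begin{proof}
Take $F$ from Lemma \ref{lemma|F}, and let $\phi(s)=\sup\{|F(z)|:z\in W_\theta,\ |z|\ge s\}$. Then $\phi(s)<1$ for $s>0$, and $\phi(s)\to0$ as $s\to\infty$. For all $\tau,t>0$,
\[
0<q(\tau):=\sup_{n,k}\int|F(\tau\zeta/a_n)|\,d\nu_k^n\le\eta(t)+(1-\eta(t))\phi(\tau t),
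\]
unless $q(\tau)=0$, in which case we replace it by $1/(2+\tau)$. By \eqref{eq|ND}, $q(\tau)<1$ for every $\tau>0$, and $q(\tau)\to0$ as $\tau\to\infty$.

By \eqref{eq|null}, $\bp_n=\re[(\be_1+i\be_2)F(\tau\zeta/a_n)]$ is a harmonic gradient. It satisfies
\[
\bp_n(x_0)=\be_1,\qquad\|\bp_n\|_{V_n^*}\le q(\tau),\qquad\|\bp_n\|_B\le C\exp\bigl(C_2(\tau/a_n)^{1/\gamma}\bigr),
\]
where $C_2$ is independent of $\tau$ and $n$. Define $\tau$ by $C_2\tau^{1/\gamma}=\alpha K/2$. Then (A2) yields
\[
1-q(\tau)\tv{\bnu_n}\le\langle\bp_n,\bmu_0-\bnu_n\rangle\le o(1)\,(1+\tv{\bnu_n}).
\]
So we may take $N(K)=1/q(\tau)$.
\end{proof}

\begin{theorem}\label{thm|main}
Let $S$ have angle $\theta$, and let $(V_n,\lambda_n)$ be a scheme of GSM spaces with mesh sizes $a_n\to0$. Put
\[
\tau_n=a_n\bigl(\log(1/\lambda_n)\bigr)^{2-\theta/\pi}.
\]
\begin{enumerate}[label=(\alph*)]
\item If $\tau_n\to0$, the scheme is consistent. Only {\rm(I$_\theta$)} is needed here.
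\end{enumerate}
Assume further \eqref{eq|ND}, and let $\bmu_n$ be any minimizer of $\mathcal F_{\lambda_n,A\bmu_0}$ over $V_n$.
\begin{enumerate}[label=(\alph*),start=2]
\item If $\liminf\tau_n>0$, then $\liminf\tv{\bmu_n}>\tv{\bmu_0}$. Consequently, the scheme is consistent if and only if $\tau_n\to0$.
\item Let $S$ be convex and $\theta<\pi$. If $\tau_n$ is bounded, then so is $\tv{\bmu_n}$. If $\tau_n\to\infty$, then $\tv{\bmu_n}\to\infty$, and no subsequence of $\bmu_n$ converges weak-star.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Lemma \ref{lemma|suff} and Proposition \ref{prop|kappa}(a) with $m=m_n$.

For the other parts, define $\epsilon_n>0$ by
\begin{equation}\label{eq|eps}
\epsilon_n^2=\inf_{M\ge1}\bigl(\kappa_M(V_n)^2+M\lambda_n\bigr).
\end{equation}
By \eqref{eq|basic}, $\|A(\bmu_0-\bmu_n)\|_\HH\le\epsilon_n$. Note also that $\lambda_n=\exp(-(\tau_n/a_n)^{1/\gamma})$.

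Proposition \ref{prop|kappa}(a) gives $\kappa_2(V_n)\le\exp(-(2C_1a_n)^{-1/\gamma})$ for large $n$. If $\liminf\tau_n>0$, it follows that $\epsilon_n=O(\exp(-Ka_n^{-1/\gamma}))$ for some $K>0$. Lemma \ref{lemma|lower} then gives $\liminf\tv{\bmu_n}>1$. Applying this along a subsequence shows that consistency fails whenever $\tau_n\not\to0$. This proves (b).

Now let $S$ be convex and $\theta<\pi$. If $\tau_n$ is bounded, Proposition \ref{prop|kappa}(b) provides a fixed $M$ with $\kappa_M(V_n)\le\lambda_n$ for large $n$. Then $\tv{\bmu_n}\le M+\lambda_n$ by \eqref{eq|basic}. If $\tau_n\to\infty$, the same proposition gives $\epsilon_n=O(\exp(-Ka_n^{-1/\gamma}))$ for every $K$. Hence $\liminf\tv{\bmu_n}\ge N(K)$ for every $K$. Since weak-star convergent sequences are bounded, (c) follows.
\end{proof}

The blow-up is not special to dipoles on the edge. Below, $L^1(S)^3\subset\M$ is taken with respect to volume, or to area if $\theta=0$.

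\begin{corollary}
Let $S$ be convex with angle $\theta<\pi$. Assume \eqref{eq|ND} and $\tau_n\to\infty$. For all $\bmu$ in a dense $G_\delta$ subset of $L^1(S)^3$, every sequence of minimizers of $\mathcal F_{\lambda_n,A\bmu}$ over $V_n$ is unbounded.
\end{corollary}
\begin{proof}
With $\epsilon_n$ as in \eqref{eq|eps}, consider the seminorms
\[
J_n(\bmu)=\min_{\bnu\in V_n}\bigl(\tv\bnu+\|A(\bmu-\bnu)\|_\HH/\epsilon_n\bigr)\le\|A\bmu\|_\HH/\epsilon_n .
\]
We saw that $\epsilon_n=O(\exp(-Ka_n^{-1/\gamma}))$ for every $K$, so $J_n(\bmu_0)$ is unbounded by Lemma \ref{lemma|lower}. Each $J_n$ is sequentially weak-star continuous, and $\bmu_0$ is the weak-star limit of a sequence of unit vectors of $L^1(S)^3$. Thus the $J_n$ are not uniformly bounded on the unit ball of $L^1(S)^3$. By the Banach--Steinhaus theorem, $\sup_nJ_n(\bmu)=\infty$ on a dense $G_\delta$ set. Finally, if $\bmu_n$ minimizes $\mathcal F_{\lambda_n,A\bmu}$ over $V_n$, then \eqref{eq|basic} gives $J_n(\bmu)\le\tv{\bmu_n}+\max(1,\tv\bmu)$.
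\end{proof}

\begin{rmk}
Minimizers of $\mathcal F_{\lambda,A\bmu}$ over all of $\M$ have norm at most $\tv\bmu$. The blow-up is therefore caused by the discretization alone.
\end{rmk}

\begin{rmk}
A rectangular box satisfies (O$_{\pi/2}$), but its corners allow (I$_\theta$) only for $0<\theta\le\arccos(1/3)$. Part (a) of the theorem shows that $a_nm_n^{1.61}\to0$ is sufficient there. We do not know the sharp exponent for a box.
\end{rmk}

\section{Dimension of consistent spaces}\label{sec|dim}

We now allow arbitrary finite dimensional subspaces, and consider two kinds of samples.
\begin{itemize}
\item $S$ is a convex solid with $C^{1,1}$ boundary. Then $\Gamma=\partial S$, $\bn(x)$ is the inner unit normal, and $\rho$ is the Euclidean distance.
\item $S$ is a rectangle, written in suitable coordinates as $[0,\ell_1]\times[0,\ell_2]\times\{0\}$. Then $\Gamma=S$ and $\bn(x)$ is a unit normal to its plane. The distance $\rho$ is the Euclidean distance in the variables $t_j\in[0,\pi/2]$ defined by $x_j=\ell_j\sin^2t_j$; compare \cite{Du}.
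\end{itemize}
In both cases, every $\bp\in\PP_m$ satisfies
\begin{equation}\label{eq|bern}
\|\bp\|_S=\|\bp\|_\Gamma,\qquad|\bp(x)-\bp(y)|\le Cm\rho(x,y)\quad(x,y\in S).
\end{equation}
For the solid, this follows from the maximum principle and \eqref{eq|markov}. For the rectangle, $\bp(\ell_1\sin^2t_1,\ell_2\sin^2t_2,0)$ is bounded by $1$ on $\R^2$ and by $C_0e^m$ on a fixed complex tube around $\R^2$, so Lemma \ref{lemma|half} applies.

Let $\mathcal D$ be the set of pairs $(x,\be)$ with $x\in\Gamma$, $|\be|=1$ and $|\be\cdot\bn(x)|\ge1/2$.

\begin{lemma}\label{lemma|peak}
There are $c,C_3>0$ such that, for all $(x,\be)\in\mathcal D$ and $k\ge1$, some harmonic gradient $\bp$ satisfies
\[
\bp(x)=\be,\qquad\|\bp\|_B\le e^{C_3k},\qquad|\bp(y)|\le1-c\min(1,k\rho(x,y))^4\quad(y\in S).
\]
\end{lemma}
\begin{proof}
For $j=1,2$, we construct a vector $\bz_j$ as in \eqref{eq|null}, with $|\bz_j\cdot\be|\ge1/2$, and a function $h_j(y)$ that is an entire function of $\bz_j\cdot y$. They will satisfy $h_j(x)=0$, $|h_j|\le e^{Ck}$ on $B$, and
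\begin{equation}\label{eq|h}
|h_j|^2\le2\re h_j,\qquad\re(h_1+h_2)\ge c\min(1,k\rho(x,\cdot))^4\qquad\text{on }S.
\end{equation}
Given these, put
\[
\bp=\be-\frac1{16}\sum_{j=1}^2\re\Bigl[\frac{\bz_jh_j}{\bz_j\cdot\be}\Bigr].
\]
By \eqref{eq|null}, this is a harmonic gradient, and on $S$
\[
|\bp|^2\le1-\tfrac18\re(h_1+h_2)+\tfrac1{32}(|h_1|^2+|h_2|^2)\le1-\tfrac1{16}\re(h_1+h_2).
\]
So $\bp$ has the stated properties.

For the solid, let $\omega_1,\omega_2$ be orthonormal tangent vectors at $x$. Take
\[
\bz_j=\bn(x)+i\omega_j,\qquad h_j(y)=1-F(k\bz_j\cdot(y-x)),\qquad F(z)=\int_0^1e^{-tz}dt .
\]
By convexity, $\re(\bz_j\cdot(y-x))\ge0$ on $S$. Hence $|1-h_j|\le1$, which is the first part of \eqref{eq|h}. On the closed right half-plane we have $|1-F(z)|\ge c\min(1,|z|)$, because $F'(0)\ne0$, $|F|<1$ away from $0$, and $F$ vanishes at infinity. Since $\max_j|\bz_j\cdot(y-x)|\ge|y-x|/\sqrt2$, the second part follows from the first.

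For the rectangle, reflect the coordinates so that $x_j\le\ell_j/2$. This preserves $\rho$, and gives $\max_j|\sqrt{y_j}-\sqrt{x_j}|\ge c\rho(x,y)$ on $S$. Define $\bz_j$ by $\bz_j\cdot y=y_j+iy_3$, and take
\[
h_j(y)=\frac14\int_0^1\bigl(\cos(2tk\sqrt{\bz_j\cdot y})-\cos(2tk\sqrt{x_j})\bigr)^2dt .
\]
On $S$ this equals $\int_0^1\sin^2(t\beta_-)\sin^2(t\beta_+)\,dt\in[0,1]$, where $\beta_\pm=k|\sqrt{y_j}\pm\sqrt{x_j}|$. There is an absolute constant $c$ such that, for every $\beta\ge0$, we have $|\sin t\beta|\ge c\min(1,\beta)$ outside a subset of $[0,1]$ of measure at most $1/4$. As $\beta_+\ge\beta_-$, it follows that $h_j\ge\frac12c^4\min(1,\beta_-)^4$. This gives \eqref{eq|h}.
\end{proof}

The next proposition shows that a consistent scheme must resolve dipoles at the scale $1/m_n$, even though the definition of consistency asks for no rate.

\begin{prop}\label{prop|resolve}
Let $(V_n,\lambda_n)$ be consistent. For $(x,\be)\in\mathcal D$, let $\bnu_n=\bnu_n^{x,\be}$ minimize $\mathcal F_{\lambda_n,A(\be\delta_x)}$ over $V_n$. Then, uniformly on $\mathcal D$,
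\[
\tv{\bnu_n}\to1\qquad\text{and}\qquad\int\min(1,m_n\rho(x,y))\,d|\bnu_n|(y)\to0 .
\]
\end{prop}
\begin{proof}
Put $r_n=\sup_{\mathcal D}\|A(\bnu_n-\be\delta_x)\|_\HH$. We claim that $r_n\to0$ and that $\tv{\bnu_n}\to1$ uniformly. Otherwise, along a subsequence, there are offending pairs $(x_n,\be_n)$ converging to some $(x,\be)$. Take $\bsig_n=\be_n\delta_{x_n}$ on that subsequence and $\bsig_n=\be\delta_x$ elsewhere. These measures $R$-converge to the minimal measure $\be\delta_x$, contradicting consistency.

All limits below are uniform on $\mathcal D$. By (A2) with constant fields, $\bnu_n(S)\to\be$. Set
\[
k_n=\min(m_n,\log(1/r_n)),
\]
so that $k_n\to\infty$ and $r_n\le e^{-k_n}$. Take $\bp$ from Lemma \ref{lemma|peak} with $k=\alpha k_n/(2C_3)$. By (A2), $\langle\bp,\bnu_n\rangle\to1$, and hence
\[
c\int\min(1,k\rho(x,y))^4\,d|\bnu_n|(y)\le\tv{\bnu_n}-\langle\bp,\bnu_n\rangle\to0 .
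\]
H\"older's inequality now gives
\begin{equation}\label{eq|conc}
\int\min(1,k_n\rho(x,y))\,d|\bnu_n|(y)\to0 .
\end{equation}
It remains to show that $k_n\ge m_n/3$ for large $n$.

Let $\bq\in\PP_{2k_n}$ with $\|\bq\|_S=1$, and choose $x\in\Gamma$ with $|\bq(x)|=1$. There is $\be$ such that $(x,\be)\in\mathcal D$ and $\be\cdot\bq(x)\ge\sqrt3/2$. By \eqref{eq|bern} and \eqref{eq|conc},
\[
\langle\bq,\bnu_n\rangle\ge\bq(x)\cdot\bnu_n(S)-\int\min(2,Ck_n\rho(x,y))\,d|\bnu_n|(y)\ge\frac{\sqrt3}2-o(1),
\]
uniformly in $\bq$. Thus $\kappa_2(V_n)\le e^{-2k_n}$ for large $n$, by Lemma \ref{lemma|dual}, and \eqref{eq|basic} yields
\[
r_n^2\le e^{-4k_n}+2\lambda_n .
\]
If $k_n<m_n$, then $r_n=e^{-k_n}$ and this reads $r_n^2\le r_n^4+2\lambda_n$. For large $n$ it forces $r_n^2\le4\lambda_n$, whence $k_n\ge m_n/2-\log2\ge m_n/3$.
\end{proof}

\begin{theorem}\label{thm|dim}
Let $S$ be a rectangle or a convex solid with $C^{1,1}$ boundary.
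\begin{enumerate}[label=(\alph*)]
\item Every consistent scheme satisfies $\dim V_n/\log^2(1/\lambda_n)\to\infty$.
\item Let $V_n$ be the GSM space generated by the Dirac masses on a finite set $X_n\subset S$. Then $(V_n,\lambda_n)$ is consistent if and only if
\[
\log(1/\lambda_n)\,\sup_{x\in\Gamma}\rho(x,X_n)\to0 .
\]
\end{enumerate}
Consequently, given $\lambda_n\to0$ and positive integers $d_n$, there is a consistent scheme with $\dim V_n\le d_n$ if and only if $d_n/\log^2(1/\lambda_n)\to\infty$.
\end{theorem}
\begin{proof}
Fix $0<\epsilon<1$. There are at least $c(m_n/\epsilon)^2$ points $x_i\in\Gamma$ whose $\rho$-balls $B_i$ of radius $\epsilon/m_n$ are disjoint, where $c$ depends only on $S$. Let $\bsig_i=\bnu_n^{x_i,\bn(x_i)}\in V_n$. For large $n$, Proposition \ref{prop|resolve} gives $|\bsig_i|(B_i)\ge1/2$ and $|\bsig_i|(S\setminus B_i)\le1/4$ for all $i$. Hence, for real $c_i$,
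\[
\Bigl\|\sum_ic_i\bsig_i\Bigr\|_{TV}\ge\sum_i|c_i|\bigl(|\bsig_i|(B_i)-|\bsig_i|(S\setminus B_i)\bigr)\ge\frac14\sum_i|c_i| .
\]
The $\bsig_i$ are therefore linearly independent, and $\liminf\dim V_n/m_n^2\ge c/\epsilon^2$. Letting $\epsilon\to0$ proves (a).

In (b), necessity follows from Proposition \ref{prop|resolve}, because $\bnu_n$ is carried by $X_n$. Conversely, suppose that the condition holds. By \eqref{eq|bern}, $\|\bp\|_{V_n^*}=\|\bp\|_{X_n}\ge1-o(1)$, uniformly over $\bp\in\PP_{m_n}$ with $\|\bp\|_S=1$. Lemmas \ref{lemma|dual} and \ref{lemma|suff} then give consistency.

Finally, for large $d_n$, the set $\Gamma$ has a subset of at most $d_n/3$ points whose covering radius for $\rho$ is $O(d_n^{-1/2})$. The last assertion thus follows from (a) and (b).
\end{proof}

\begin{rmk}
On a rectangle, an equispaced grid of step $a$ has covering radius of order $\sqrt a$ for $\rho$, whether or not it includes boundary nodes. Such grids are consistent exactly when the number of nodes grows faster than $\log^4(1/\lambda_n)$. Tensor Chebyshev grids need only grow faster than $\log^2(1/\lambda_n)$, and no choice of subspaces does better. The lower bounds of this section use dipoles that vary with $n$, as the definition of consistency allows, whereas those of Theorem \ref{thm|main} use one fixed source.
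\end{rmk}

\appendix
\section{}

We use the following propagation of smallness theorem \cite{Ve}. Let $\Omega\subset\R^d$ be bounded, open and connected. Let $\Omega'\subset\Omega$ be open and nonempty, let $X\subset\Omega$ be compact, and fix $K,r>0$. Then there are $C$ and $\beta\in(0,1)$ such that
\begin{equation}\label{eq|PS}
\|\phi\|_X\le C\|\phi\|_{L^2(\Omega')}^\beta
\end{equation}
whenever $|\partial^\iota\phi|\le K|\iota|!\,r^{-|\iota|}$ on $\Omega$ for all multi-indices $\iota$. This applies to uniformly bounded families of harmonic functions on a fixed neighborhood of $\overline\Omega$, and to their restrictions to a plane.

\begin{proof}[Proof of {\rm(A2)}]
Let $D_r$ be the open disc of radius $r$ about $0$ in $\{x_3=0\}$. After a translation and a dilation, we may assume that $D_1\subset Q$. By homogeneity, take $\tv\bmu=1$. Put $\epsilon=\|A\bmu\|_\HH\le C$ and $b=v\cdot\nabla\Phi_\bmu$. Then $b$ is harmonic off $S$, and $|b(x)|\le C\dist(x,S)^{-3}$.

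The Kelvin transform $b^*(x)=|x|^{-1}b(x/|x|^2)$ is bounded near $0$, so its singularity there is removable. Thus $b$ and $b^*$ are harmonic and bounded, uniformly in $\bmu$, on a fixed neighborhood of $\overline{D_2}$ in $\R^3$. Moreover,
\[
\|b\|_{L^2(D_1)}\le\epsilon,\qquad\|b^*\|_{L^2(D_2\setminus\overline{D_1})}\le C\epsilon .
\]
By \eqref{eq|PS} with $\Omega=D_2$, both functions are $O(\epsilon^\beta)$ on $\overline{D_1}$ for some $\beta\in(0,1)$. Hence $|b|\le C\epsilon^\beta$ on the whole plane $\{x_3=0\}$, and on $\{x_3\ge0\}$ by the maximum principle.

On this half-space we also have $|b(x)|\le C(1+|x|)^{-3}$, so that
\[
|b(x)|\le C\epsilon^{\beta/2}(1+|x|)^{-3/2}.
\]
Integrate along a half-line in one of the directions $\pm v$ that stays in the half-space. Since $\Phi_\bmu$ vanishes at infinity, we obtain $|\Phi_\bmu|\le C\epsilon^{\beta/2}$ on $\{x_3\ge0\}$.

Choose $r$ with $S\subset\{|x|<r/4\}$, and let $B=\{|x|\le r\}$. Apply \eqref{eq|PS} to $\Phi_\bmu$ in the shell $r/2<|x|<2r$, with $\Omega'$ its upper half and $X$ a compact neighborhood of $\partial B$. Together with the interior gradient estimate, this gives $|\Phi_\bmu|+|\nabla\Phi_\bmu|\le C\epsilon^\alpha$ on $\partial B$ for some $\alpha\in(0,1)$.

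Finally, write $\bp=\nabla u$ with $u$ harmonic and $u(0)=0$, so that $\|u\|_B\le r\|\bp\|_B$. Differentiating Green's representation of $u$ in $B$ and integrating against $\bmu$ gives
\[
\langle\bp,\bmu\rangle=\int_{\partial B}(\Phi_\bmu\,\partial_nu-u\,\partial_n\Phi_\bmu).
\]
Therefore $|\langle\bp,\bmu\rangle|\le C\|\bp\|_B\,\epsilon^\alpha$.
\end{proof}

\end{document}
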